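# A METHOD FOR CONTROLLING THE NUMBER OF VERTICES IN OUTER APPROXIMATION, AND AN APPROXIMATE UPPER BOUND THEOREM

Claude

*Autonomous unpublished manuscript*

Outer approximation minimizes a concave function over a convex body in $\mathbb R^n$ by generating the vertices of a decreasing sequence of polytopes. Let the accuracy $\varepsilon$ be measured by dilation about a central point, such as the centroid. It is shown that Hoffman's method can generate $\varepsilon^{-\Omega(n^2)}$ vertices. A version with randomly relaxed cuts is described which generates at most $(Cn/\varepsilon)^{(n-1)/2}$ vertices in expectation over its entire run, plus a start-up term independent of $\varepsilon$. Here $C$ is an absolute constant. Apart from $C$ and the start-up term, no method using nondegenerate polytopes can do better in the worst case. It follows that every convex body is within a factor $1+\varepsilon$ of a polytope with at most $(Cn/\varepsilon)^{(n-1)/2}$ faces in all. The same argument shows that any polytope with $m$ facets is within a factor $1+\varepsilon$ of one with at most $(C\log(em/n))^{n/2}\varepsilon^{-(n-1)/2}$ vertices, obtained by changing only the right-hand sides.

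*Key words:* Concave Programming, Outer Approximation, Vertex Enumeration, Upper Bound Theorem, Approximation of Convex Bodies.

## 1. Introduction

This paper concerns the cost of solving

$$\text{minimize } f(x)\quad\text{over } S=\{x: g_i(x)\le 0 \text{ for all } i\}$$

by outer approximation. Here $f$ is concave on $\mathbb R^n$, $n\ge2$, the finitely many $g_i$ are convex and differentiable, and $S$ is compact. A strictly feasible point is known and is taken as the origin. We assume that it is *central*, meaning that

$$\operatorname{vol}(S\cap -S)\ge 2^{-n}\operatorname{vol}S .$$

The centroid of every convex body is central [17]; other points are discussed in Section 5. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Hoffman [13], extending the method of Falk and Hoffman [11], encloses $S$ in a polytope $S^0$ and finds a vertex $x$ minimizing $f$. She adds a hyperplane supporting $S$ at the point where the segment $[0,x]$ leaves it, updates the list of vertices, and repeats. We stop this process when $x\in(1+\varepsilon)S$. Hoffman identified the generation of vertices as its dominant cost. Horst, de Vries and Thoai [14] and Chen, Hansen and Jaumard [7] improved the procedure for a single update. The question remains how many vertices must be generated altogether. The general estimate is McMullen's upper bound theorem [16], which allows $m$ inequalities to produce on the order of $m^{\lfloor n/2\rfloor}$ vertices.

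More is known about the existence of a single good polytope. In fixed dimension, Dudley [10] obtained $O(\varepsilon^{-(n-1)/2})$ facets, and Bronshtein and Ivanov [6] obtained that many vertices. Naszódi, Nazarov and Ryabogin [18] obtained $(C/\varepsilon)^{(n-1)/2}$ vertices in all dimensions; see also [2]. Outer approximation needs few facets and few vertices at the same time. The optimal order for that problem was found by Arya, Arya, da Fonseca and Mount [1]. For fixed $n$ and sufficiently small $\varepsilon$, they construct a polytope with $O(\varepsilon^{-(n-1)/2})$ faces in all. Their construction uses a layered covering of the whole boundary, and its dependence on $n$ is left unspecified.

We show that moving each cut outward by a small random amount controls all the polytopes of a run together. Put $\rho=\operatorname{vol}S^0/\operatorname{vol}S$, and recall that a polytope is *simple*, or nondegenerate, if each vertex lies on exactly $n$ facets. For $0<\varepsilon\le\frac12$ the results are as follows.

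- A modification of Hoffman's method, started from a simplex or a box, generates at most $(Cn/\varepsilon)^{(n-1)/2}+(Cn)^{n/2}\rho^{1/2}$ vertices in expectation (Theorem 1). This yields the bound of [1], with the constant $(Cn)^{(n-1)/2}$ (Theorem 2).
- Any $m$ inequalities defining a polytope can be relaxed by a factor of at most $1+\varepsilon$ so that at most $(C\log(em/n))^{n/2}\varepsilon^{-(n-1)/2}$ vertices remain (Theorem 3). Thus the power of $m$ in the upper bound theorem becomes a power of $\log m$. A bound of the same kind holds for the whole history of an arbitrary adaptive sequence of valid cuts (Theorem 4).
- For simple polytopes, $(Cn/\varepsilon)^{(n-1)/2}$ is optimal in both $n$ and $\varepsilon$, up to the value of $C$. So is the bound of Theorem 3, for fixed $\varepsilon$ and $10n\le m\le5^n$ (Theorem 5).
- For $n\ge4$ and small $\varepsilon$, Hoffman's method with exact cuts can generate $(c/\varepsilon)^{(n-1)^2/16-1/4}$ vertices (Theorem 6).

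The proof attaches to each vertex the absolute determinant $\Delta$ of its active constraints. A potential function on faces of all dimensions bounds $\sum1/\Delta$ in terms of the volume of $S$. A packing argument bounds $\sum\Delta$ in terms of the volume of the polar body. The Cauchy–Schwarz and Blaschke–Santaló inequalities then bound the number of vertices.

Several of these ideas have precedents. Primal and polar volumes are played against each other in [1, 18]. Random right-hand sides are used to analyze simplex paths by Kelner and Spielman [15] and by Bach et al. [3]. Bach and Huiberts [4] count the vertices of a planar shadow by balancing edge lengths against angles. Damerow and Sohler [8] and Devillers et al. [9] bound the complexity of the convex hull of points which are fixed in advance and perturbed in every coordinate. In the present setting only the right-hand sides move, and each cut may depend on all earlier perturbations.

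The main limitations are the start-up term and the restriction of the lower bounds to simple polytopes.

Section 2 gives the algorithm and its analysis. Section 3 treats arbitrary cuts. Section 4 contains the examples which give the lower bounds, and Section 5 deals with implementation.

## 2. The algorithm

Let $\gamma(x)=\min\{t\ge0:x\in tS\}$, and let $S^\circ=\{a:\langle a,x\rangle\le1\text{ for all }x\in S\}$ be the polar body. For $y\notin S$ put

$$d(y)=\min\{\gamma(y)-1,\,1\},$$

and let $a(y)\in S^\circ$ satisfy $\langle a(y),y\rangle=\gamma(y)$. A univariate search finds $z=y/\gamma(y)$. If $g_i(z)=0$, one may take $a(y)=\nabla g_i(z)/\langle\nabla g_i(z),z\rangle$, and Hoffman's cut is then $\langle a(y),x\rangle\le1$. Only $\gamma$ and $a$ will be used, so $S$ may be any convex body.

Let $\omega_n$ be the volume of the unit ball. The Blaschke–Santaló inequality [19] states that $\operatorname{vol}Z\operatorname{vol}Z^\circ\le\omega_n^2$ for a convex body $Z=-Z$. Apply it to $Z=S\cap-S$. Since $S^\circ\subset Z^\circ$ and $n!\,\omega_n^2\le(2\pi)^n$, centrality gives

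$$n!\operatorname{vol}S\operatorname{vol}S^\circ\le(4\pi)^n.\tag{1}$$

Throughout, $U_1,U_2,\dots$ are independent and uniform on $[0,1]$. All choices are understood to be Borel functions of the variables already drawn. Cut $k$ is an inequality $\langle a_k,x\rangle\le b_k$, and $P_k$ is the set satisfying the first $k$ cuts, with $P_0=\mathbb R^n$. The algorithm uses

$$b_k=1+\frac{d_k}{3}\Big(1+U_k^{1/(n+1)}\Big).\tag{2}$$

**The algorithm**

Choose $0<\varepsilon\le\frac12$.

*Step 0:* Take a polytope $S^0=\{x:\langle a_i,x\rangle\le1,\ i=1,\dots,m_0\}$ containing $S$, with $m_0\le2n$. For $i\le m_0$ set $d_i=1$ and draw $b_i$ by (2). List the vertices of $P_{m_0}$. Set $k=m_0+1$.

*Step $k$:*

(i) Find a vertex $x^k$ of $P_{k-1}$ minimizing $f$. If $\gamma(x^k)\le1+\varepsilon$, stop and return $z=x^k/\gamma(x^k)$.

(ii) Let $y$ be $x^k$, or any other vertex with $\gamma(y)>1+\varepsilon$. Call a vertex *affected* if it or one of its neighbors satisfies $\langle a(y),x\rangle>1+d(y)/3$. As long as some affected vertex $v$ has $d(v)>2d(y)$, replace $y$ by $v$ and test again.

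(iii) Set $a_k=a(y)$ and $d_k=d(y)$, and draw $b_k$ by (2). Generate the new vertices of $P_k$. Increase $k$ by one and repeat.

Each replacement in (ii) more than doubles $d(y)$, so there are at most $\log_2(1/\varepsilon)$ replacements in a step. At termination $z\in S$, and concavity on the segment $[z,2z]$ gives

$$f(x^k)\le\min_Sf\le f(z)\le f(x^k)+\varepsilon\Big(\max_{2S}f-\min_{2S}f\Big).$$

Six lemmas lead to the bound on the number of vertices.

**Lemma 1.** *Let $0<\eta\le1$. If $w_1,\dots,w_N\in2S$ and $a_1,\dots,a_N\in S^\circ$ satisfy $\langle a_j,w_j-w_k\rangle\ge\eta$ for $j<k$, then $N\le(18/\eta)^n$.*

**Proof.** We have $|\langle a_j,u\rangle|\le1$ on $Z=S\cap-S$. Hence the sets $w_k+(\eta/3)Z$ are disjoint. They lie in $3S$, and comparison of volumes gives the result. ∎

**Lemma 2.** *The algorithm has the following properties.*

(a) *For each cut $k>m_0$ there is a point $w_k$ with*

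$$\gamma(w_k)=\langle a_k,w_k\rangle=1+d_k,\qquad \langle a_j,w_k\rangle\le1+\tfrac23d_j\quad(j<k).\tag{3}$$

(b) *At most $2n+(54/\varepsilon)^n$ cuts are made, and at most $2n+216^n$ of them have $d_k\ge\frac14$.*

(c) *If $x\in P_{k-1}$ and $\langle a_k,x\rangle>1+d_k/3$, then $d(x)\le2d_k$.*

**Proof.** With $y$ as in (iii), take $w_k=(1+d_k)y/\gamma(y)$. This point lies in $[0,y]\subset P_{k-1}$, which proves (a). Since $\langle a_j,w_j-w_k\rangle\ge d_j/3$ and $d_j>\varepsilon$, part (b) follows from Lemma 1.

Part (c) is trivial when $d_k\ge\frac12$. Otherwise consider the polytope $P_{k-1}\cap\{u:\langle a_k,u\rangle\ge\langle a_k,x\rangle\}$. Each of its vertices is an affected vertex of $P_{k-1}$ or lies on an edge joining two affected vertices. At the end of (ii), affected vertices satisfy $d(v)\le2d_k<1$, and hence $\gamma(v)\le1+2d_k$. By convexity $\gamma(x)\le1+2d_k$. ∎

The next three lemmas do not depend on how the cuts are chosen. Fix $q>1$. A *cutting process* is a sequence of cuts, of length bounded by a nonrandom constant, with

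$$b_k=c_k+\sigma_kU_k^{1/q},\qquad a_k\in S^\circ,\qquad 1\le c_k<c_k+\sigma_k\le2 .$$

Here $a_k,c_k,\sigma_k$, and the decision whether to make cut $k$ at all, may depend on $U_1,\dots,U_{k-1}$. Write $E_k$ for expectation conditional on these variables, and $N$ for the number of cuts made.

Almost surely, any of the hyperplanes $\langle a_i,x\rangle=b_i$ which have a common point have independent normals. Indeed, in a minimal dependent family with a common point, the last right-hand side would have to take a value determined before it was drawn. Thus each vertex $v$ lies on exactly $n$ of the hyperplanes. Denote their index set by $I(v)$, and put

$$\Delta(v)=|\det(a_i)_{i\in I(v)}|.$$

Say that cut $k$ *reaches* $x$ if $x\in P_{k-1}$ and $\langle a_k,x\rangle>c_k$. Fix a bounded Borel set $R$, a number $\sigma>0$, and a bounded Borel function $\kappa:R\to\{0,1,2,\dots\}$, all nonrandom. We assume:

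(H) *In every run, each $x\in R$ is reached by at most $\kappa(x)$ cuts, and all of these have $\sigma_k\ge\sigma$.*

Put

$$A=\frac{q+1}{\sigma},\qquad J_\ell=\int_R\binom{\kappa(x)}{\ell}^{1/q}dx .$$

Let $G_k(x)$ be the conditional probability that $b_k<\langle a_k,x\rangle$, and let $V_k$ be the set of vertices of $P_k$ which lie in $R$.

**Lemma 3.** *Under* (H),

$$E\sum_{v\in V_N}\frac1{\Delta(v)}\le A^nJ_n,\qquad 
E\sum_{k=1}^N\sum_{v\in V_{k-1}}\frac{A\,G_k(v)^{1-1/q}}{\Delta(v)}\le A^{n+1}J_{n+1}.$$

**Proof.** Let $I\subset\{1,\dots,k\}$ index $j$ independent normals. Let $[I]$ be the $j$-dimensional volume of the parallelotope which they span, with $[\emptyset]=1$. On the face

$$\{x\in P_k:\langle a_i,x\rangle=b_i,\ i\in I\}$$

take $(n-j)$-dimensional volume divided by $[I]$. Let $\mu_j^k$ be the sum of these measures over all such $I$ of size $j$. Then $\mu_0^k$ is Lebesgue measure on $P_k$, and $\mu_n^k$ gives mass $1/\Delta(v)$ to each vertex $v$. Set $\mu_{-1}^k=0$.

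Let $\varphi_k(x)$ be the conditional density of $b_k$ at the value $\langle a_k,x\rangle$. For every Borel function $h\ge0$ determined before $U_k$ is drawn,

$$E_k\int h\,d\mu_j^k\le\int h\,(1-G_k)\,d\mu_j^{k-1}+\int h\,\varphi_k\,d\mu_{j-1}^{k-1}.\tag{4}$$

The first term accounts for the sets $I$ not containing $k$, since a point $x$ survives the cut with probability $1-G_k(x)$. If $I=I'\cup\{k\}$, the new face is the slice of the old face of $I'$ at level $b_k$. On the affine space defined by $I'$, the gradient of $\langle a_k,\cdot\rangle$ has length $[I]/[I']$. Integration over $b_k$ therefore gives the integral of $h\varphi_k$ over the old face, divided by $[I']$. This proves (4).

Suppose that $x\in R\cap P_{k-1}$. If cut $k$ does not reach $x$, then $G_k(x)=\varphi_k(x)=0$. If it does, put

$$t=\min\{1,\ (\langle a_k,x\rangle-c_k)/\sigma_k\}.$$

Then

$$G_k(x)=t^q,\qquad \varphi_k(x)\le qt^{q-1}/\sigma_k\le A\,G_k(x)^{1-1/q}.\tag{5}$$

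Define $\psi_s(r)=A^s\binom rs^{1/q}$. For integers $r,s\ge1$ and $0\le G\le1$,

$$(1-G)\,\psi_s(r-1)+A\,G^{1-1/q}\,\psi_{s-1}(r-1)\le\psi_s(r).\tag{6}$$

To see this, replace $1-G$ by $(1-G)^{1-1/q}$, which is no smaller, and apply Hölder's inequality and the identity $\binom{r-1}s+\binom{r-1}{s-1}=\binom rs$.

Let $r_k(x)$ be $\kappa(x)$ minus the number of cuts among the first $k$ which reach $x$. It is nonnegative by (H), and it is determined before $U_k$ is drawn. For $\ell\in\{n,n+1\}$ consider

$$\Psi_k=\sum_{j=0}^n\int_R\psi_{\ell-j}(r_k(x))\,d\mu_j^k(x),$$

held constant after the process stops. Initially $\Psi_0=A^\ell J_\ell$.

Apply (4) to each summand and collect the coefficients of $\mu_j^{k-1}$. At a point which is not reached, the coefficient is the same as in $\Psi_{k-1}$. At a reached point, for $j<n$, it is no larger, by (5) and (6).

It remains to examine $j=n$. If $\ell=n$, the coefficient is $1-G_k\le1=\psi_0$. Hence $E_k\Psi_k\le\Psi_{k-1}$, and the first assertion follows because $\Psi_N\ge\mu_n^N(R)$. If $\ell=n+1$, the coefficient is $(1-G_k)\psi_1(r_k)$, so the second term of (6) is left over:

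$$E_k\Psi_k+\int_RA\,G_k^{1-1/q}\,d\mu_n^{k-1}\le\Psi_{k-1}.$$

Taking expectations and summing over $k$ gives the second assertion. ∎

**Lemma 4.** *Let $W$ be a Borel set containing $\{u\in S^\circ:\langle x,u\rangle\ge1\}$ for every $x\in R$. Almost surely,*

$$\sum_{v\in V_N}\Delta(v)\le2^nn!\operatorname{vol}S^\circ,\qquad
\sum_{k=1}^N\sum_{v\in V_{k-1}}\Delta(v)\,(\langle a_k,v\rangle-b_k)_+\le2^{n+1}n!\operatorname{vol}W .$$

**Proof.** Put $p_i=a_i/b_i\in S^\circ$. For a vertex $v$ let $F_v=\operatorname{conv}\{p_i:i\in I(v)\}$, which lies in the hyperplane $\langle v,\cdot\rangle=1$. The simplex with base $F_v$ and apex $0$ has volume at least $\Delta(v)/(2^nn!)$. It lies in $S^\circ$ and in the normal cone at $v$. The normal cones at different vertices of $P_N$ have disjoint interiors, so the first inequality follows.

If cut $k$ removes $v\in V_{k-1}$, let $T(v,k)$ be the simplex with base $F_v$ and apex $p_k$. It lies in $W$. Its height over $F_v$ is $\langle v,p_k\rangle-1$ times that of the preceding simplex. Hence

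$$\operatorname{vol}T(v,k)\ge\frac{\Delta(v)(\langle a_k,v\rangle-b_k)}{2^{n+1}n!}.$$

It suffices to show that these simplices have disjoint interiors. If $k<k'$, then $\langle v',\cdot\rangle\le1$ on $T(v,k)$, whereas $\langle v',\cdot\rangle>1$ in the interior of $T(v',k')$.

For vertices $v\ne v'$ removed by the same cut $k$, put

$$\lambda_v(u)=\frac{\langle v,u\rangle-1}{\langle v,p_k\rangle-1}.$$

The affine function $\lambda_v-\lambda_{v'}$ vanishes at $p_k$. It is nonnegative at each $p_i$ with $i\in I(v)$, and positive at one of them at least, because $v'\ne v$. Thus $\lambda_v>\lambda_{v'}$ in the interior of $T(v,k)$. The reverse inequality holds in the interior of $T(v',k)$. ∎

**Lemma 5.** *Let $X=|V_N|$, and let $Y$ be the number of vertices in $R$ which are removed during the process. Under* (H), *with $W$ as in Lemma 4,*

$$(EX)^2\le(2A)^n\,n!\operatorname{vol}S^\circ\,J_n,\qquad (EY)^2\le(2A)^{n+1}n!\operatorname{vol}W\,J_{n+1}.$$

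**Proof.** The Cauchy–Schwarz inequality gives $(EX)^2\le E\sum\Delta(v)\cdot E\sum1/\Delta(v)$, with sums over $V_N$. Lemmas 3 and 4 give the first bound.

For the second, put $H_k(v)=E_k(\langle a_k,v\rangle-b_k)_+$. If cut $k$ reaches $v\in V_{k-1}$, then with $t$ as in (5),

$$H_k(v)\ge\frac{\sigma_kt^{q+1}}{q+1}\ge\frac{G_k(v)^{1+1/q}}A .$$

Consequently, for every $v\in V_{k-1}$,

$$G_k(v)^2\le\frac{A\,G_k(v)^{1-1/q}}{\Delta(v)}\cdot\Delta(v)H_k(v).$$

Since $EY=E\sum_k\sum_{v\in V_{k-1}}G_k(v)$, the Cauchy–Schwarz inequality and Lemmas 3 and 4 again give the result. ∎

Taking $\kappa$ to be the total number of cuts would cost a power of $\log(1/\varepsilon)$. The last lemma avoids this loss by showing that an average point near $S$ can be reached by only $C^n$ cuts of a given scale. It uses Macbeath regions, a standard tool in cap coverings [5].

**Lemma 6.** *Let $0<\delta\le1$ and $T=(1+6\delta)S$. There is a Borel function $\kappa_\delta:T\to[0,\infty]$ with*

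$$\int_T\kappa_\delta\le C^n\delta\operatorname{vol}S$$

*and the following property. Let $x\in T$. Any sequence of triples $(w_k,a_k,d_k)$ satisfying* (3), *with $a_k\in S^\circ$, $\delta/2\le d_k\le6\delta$ and $\langle a_k,x\rangle\ge1$, has at most $\kappa_\delta(x)$ terms.*

**Proof.** Let $\theta=1/80$ and $M(y)=(T-y)\cap(y-T)$. Define

$$\kappa_\delta(x)=\Big(\frac2\theta\Big)^n\int_{\operatorname{int}T\setminus\operatorname{int}S}\frac{\mathbf 1[\theta(x-y)\in M(y)]}{\operatorname{vol}M(y)}\,dy .$$

Integration in $x$ gives at most $(2/\theta^2)^n\operatorname{vol}(T\setminus S)$, and $\operatorname{vol}(T\setminus S)\le7^n\delta\operatorname{vol}S$.

Given $x$ and a sequence as in the statement, put

$$D_k=\{u\in T:\langle a_k,u\rangle\ge1\},\qquad D_k'=(1-2\theta)w_k+\theta x+\theta D_k .$$

Then $D_k'\subset D_k\subset T\setminus\operatorname{int}S$, and these sets have positive volume. For $j<k$ we have

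$$\langle a_j,\cdot\rangle\ge1+(1-2\theta)d_j\ \text{ on }D_j',\qquad
\langle a_j,\cdot\rangle\le1+\tfrac23(1-2\theta)d_j+12\theta\delta\ \text{ on }D_k'.$$

Since $(1-2\theta)/6>12\theta$, the sets $D_k'$ are disjoint.

Let $y=(1-2\theta)w_k+\theta x+\theta u$ with $u\in D_k$. Both $y+\theta(x-y)$ and

$$y-\theta(x-y)=(1-2\theta)w_k+\theta u+\theta y$$

belong to $T$. Hence $\theta(x-y)\in M(y)$.

Next, the maximum of $\langle a_k,\cdot\rangle$ on $T$ is $1+6\delta$, attained at a multiple $t_k$ of $w_k$. If $e\in M(y)$, then $y-e\in T$, so $\langle a_k,e\rangle\ge-6\delta$. It follows that $(t_k+y+e)/2\in D_k$. Therefore

$$\operatorname{vol}M(y)\le2^n\operatorname{vol}D_k=(2/\theta)^n\operatorname{vol}D_k'.$$

Each of the disjoint sets $D_k'$ thus contributes at least $1$ to $\kappa_\delta(x)$. ∎

**Theorem 1.** *Let $S$ be a convex body for which the origin is central, let $f$ be concave, and let $0<\varepsilon\le\frac12$. The algorithm terminates, and the expected total number of vertices which it generates is at most*

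$$(Cn/\varepsilon)^{(n-1)/2}+(Cn)^{n/2}\rho^{1/2},\qquad \rho=\operatorname{vol}S^0/\operatorname{vol}S.$$

*The first term alone bounds the expected number of these vertices in $\frac32S$.*

**Proof.** By Lemma 2(b), the algorithm is a cutting process with $q=n+1$, $c_k=1+d_k/3$ and $\sigma_k=d_k/3$. For this $q$, both $J_n$ and $J_{n+1}$ are at most $\int_R\kappa$. Every vertex generated is either removed later or belongs to the last polytope. Hence $X+Y$ bounds the number generated in $R$.

First take $R=\{x:1+\delta<\gamma(x)\le1+2\delta\}$, where $\delta\in\{\frac14,\frac18,\dots\}$. If cut $k$ reaches $x\in R$, then $d_k>\delta/2$ by Lemma 2(c). Also $1+d_k/3<\langle a_k,x\rangle\le\gamma(x)$, so $d_k<6\delta$. By Lemmas 2(a) and 6, at most $2n+\kappa_\delta(x)$ cuts reach $x$. Round this function down and truncate it at the bound on the total number of cuts. Then (H) holds with

$$\sigma=\delta/6,\qquad\int_R\kappa\le C^n\delta\operatorname{vol}S .$$

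We may take $W=S^\circ\setminus\operatorname{int}\big((1+2\delta)^{-1}S^\circ\big)$, whose volume is at most $2n\delta\operatorname{vol}S^\circ$. Lemma 5 and (1) give

$$(EX)^2\le(Cn/\delta)^n\,\delta,\qquad(EY)^2\le(Cn/\delta)^{n+1}\delta^2 .$$

Since $n\ge2$, it follows that $E(X+Y)\le(Cn/\delta)^{(n-1)/2}$.

Every vertex lies on the hyperplane of some cut, and so has $\gamma\ge1+\varepsilon/3$. Only the values $\delta\ge\varepsilon/6$ therefore occur. Summing the geometric series gives the first term.

The remaining vertices lie in $R=\{x\in2S^0:\gamma(x)>\frac32\}$. By Lemma 2(c), a cut reaching a point of this set has $d_k>\frac14$. By Lemma 2(b), (H) holds with $\sigma=\frac1{12}$ and $\kappa=2n+216^n$. Lemma 5 with $W=S^\circ$, together with (1), gives the second term. ∎

**Theorem 2.** *Let $S\subset\mathbb R^n$ be a convex body with centroid at the origin, and let $0<\varepsilon\le\frac12$. There is a simple polytope $P$ with $S\subset P\subset(1+\varepsilon)S$ whose total number of faces is at most $(Cn/\varepsilon)^{(n-1)/2}$.*

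**Proof.** Run the algorithm with $f=-\gamma$. The last polytope is almost surely simple, and it lies in $(1+\varepsilon)S\subset\frac32S$. By the last assertion of Theorem 1, some outcome has at most $(Cn/\varepsilon)^{(n-1)/2}$ vertices. Each vertex of a simple polytope belongs to $2^n$ faces, and every nonempty face contains a vertex. ∎

## 3. Arbitrary cuts

Lemma 5 also applies when nothing is known about the normals. For $m>n$ and $0<\varepsilon\le1$, define the *$\varepsilon$-relaxation* of an inequality $\langle a_i,x\rangle\le1$ to be

$$\langle a_i,x\rangle\le1+\varepsilon U_i^{1/q},\qquad q=\ln(em/n).$$

If at most $m$ such cuts are made, (H) holds for every $R$, with $\kappa=m$ and $\sigma=\varepsilon$. Since $\binom m\ell\le(em/\ell)^\ell$, we have

$$A\le2q/\varepsilon,\qquad J_\ell\le e^{\ell}\operatorname{vol}R\quad(\ell=n,\,n+1).\tag{7}$$

**Theorem 3.** *Let $S=\{x:\langle a_i,x\rangle\le1,\ i=1,\dots,m\}$ be a polytope for which the origin is central, and let $0<\varepsilon\le1$. The $\varepsilon$-relaxations of these inequalities define a polytope $P$ with $S\subset P\subset(1+\varepsilon)S$. It is almost surely simple, and its expected number of vertices is at most*

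$$\big(C\ln(em/n)\big)^{n/2}\,\varepsilon^{-(n-1)/2}.$$

**Proof.** All vertices of $P$ lie in $R=(1+\varepsilon)S\setminus\operatorname{int}S$, and $\operatorname{vol}R\le2^n\varepsilon\operatorname{vol}S$. Lemma 5, (7) and (1) give $(EX)^2\le(Cq/\varepsilon)^n\varepsilon$. ∎

**Theorem 4.** *Let $S$ be a convex body for which the origin is central, and let $0<\varepsilon\le1$. Suppose that a procedure imposes the $\varepsilon$-relaxations of at most $m$ inequalities valid for $S$, each chosen with full knowledge of the earlier relaxations. Suppose that the first $m_0$ inequalities define a fixed polytope $S^0$. Then the expected total number of vertices of $P_{m_0},P_{m_0+1},\dots$, each counted once, is at most*

$$\big(C\ln(em/n)/\varepsilon\big)^{(n+1)/2}\rho^{1/2}.$$

**Proof.** Apply both parts of Lemma 5 with $R=2S^0$ and $W=S^\circ$, and use (7) and (1). ∎

In particular, Hoffman's method can be left unchanged except that its initial $m_0\le 2n$ inequalities and its cuts are replaced by their $(\varepsilon/2)$-relaxations. Lemma 1 applies to the points $(1+\varepsilon)x^k/\gamma(x^k)$ with $\eta=\varepsilon/2$, so we may take $m=2n+\lfloor(36/\varepsilon)^n\rfloor$. The expected number of vertices is then at most

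$$\big(Cn\ln(2/\varepsilon)/\varepsilon\big)^{(n+1)/2}\rho^{1/2}.$$

## 4. Two examples

The first example is a product of Euclidean balls.

**Lemma 7.** *Let $K$ be a product of $r$ unit balls of dimensions $k_1,\dots,k_r$, where $\sum k_l=n$. If $0<\varepsilon\le3$ and $P$ is a simple polytope with $K\subset P\subset(1+\varepsilon)K$, then $P$ has at least*

$$10^{-n}\,\varepsilon^{-(n-r)/2}\prod_lk_l^{k_l/2}$$

*vertices.*

**Proof.** Write vectors in blocks. Then $K^\circ=\{u:\sum_l\|u_l\|\le1\}$, and

$$n!\operatorname{vol}K^\circ=\prod_lk_l!\,\omega_{k_l}\ge\prod_l(2\sqrt{k_l}/e)^{k_l}.$$

We have $K^\circ/4\subset P^\circ\subset K^\circ$. The polytope $P^\circ$ is the union of simplices with apex $0$, one for each vertex $v$ of $P$. The other $n$ vertices of such a simplex lie in $K^\circ$ and satisfy $\langle v,u\rangle=1$.

In each block choose orthonormal coordinates whose first axis contains $v_l$. For one of these $n$ vertices $u$, let $s_l$ and $t_l$ be the lengths of the components of $u_l$ along and perpendicular to that axis. Since $\|v_l\|\le1+\varepsilon$, we have $\sum s_l\ge1/(1+\varepsilon)$. The triangle inequality in the plane gives $(\sum s_l)^2+(\sum t_l)^2\le1$. Hence $(\sum t_l)^2\le2\varepsilon$.

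If the $n-r$ perpendicular coordinates are divided by $\sqrt\varepsilon$, then $u$ has length at most $\sqrt3$. By Hadamard's inequality, each simplex has volume at most $3^{n/2}\varepsilon^{(n-r)/2}/n!$. Dividing $4^{-n}\operatorname{vol}K^\circ$ by this number gives the result, because $2e\sqrt3<10$. ∎

**Theorem 5.** (a) *Let $B$ be the unit ball and $0<\varepsilon\le1$. Every simple polytope between $B$ and $(1+\varepsilon)B$ has at least $(cn/\varepsilon)^{(n-1)/2}$ vertices.*

(b) *If $10n\le m\le5^n$, there is a polytope $S=-S$ with at most $m$ facets such that every simple polytope between $S$ and $2S$ has at least $(c\ln(em/n))^{n/2}$ vertices.*

**Proof.** Part (a) is Lemma 7 with $r=1$.

For (b), let $k=\lfloor\log_5(m/2n)\rfloor$, so that $1\le k\le n$ and $k\ge c\ln(em/n)$. Split $n$ into $r=\lceil n/k\rceil$ positive parts $k_l\le k$. By convexity of $t\ln t$,

$$\prod_lk_l^{k_l}\ge(n/r)^n\ge(k/2)^n.$$

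The unit sphere in $\mathbb R^{k_l}$ has a $\frac12$-net of at most $5^{k_l}$ points $u$. The inequalities $|\langle u,x\rangle|\le1$ define a polytope between the unit ball and twice that ball. Let $S$ be the product of these polytopes. It has at most $2r5^k\le m$ facets, and $K\subset S\subset2S\subset4K$. Apply Lemma 7 with $\varepsilon=3$. ∎

When $S=B$ and $f(x)=-\|x\|^2$, the stopping test can succeed only if the current polytope lies in $(1+\varepsilon)B$. Thus the first term of Theorem 1 cannot be improved, except in the value of $C$, by any outer approximation method whose polytopes are simple.

The second example shows what exact cuts can cost. One group of coordinates makes every constraint necessary at accuracy $\varepsilon$. In the other group, arbitrarily small coefficients reproduce the classical construction of neighborly polytopes [12].

**Theorem 6.** *Let $n\ge4$ and $0<\varepsilon\le c$. There are a simple polytope $S=-S$ and a concave function $f$ for which Hoffman's method, started from a cube and stopped when $\gamma(x^k)\le1+\varepsilon$, generates at least*

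$$(c/\varepsilon)^{(n-1)^2/16-1/4}$$

*vertices, however ties are broken.*

**Proof.** Let $k$ be an integer nearest to $(n-1)/4$, and let $j=n-2k$. Then $k\ge1$ and $j-1\ge n/4$. Take a maximal set of unit vectors $u_1,\dots,u_N\in\mathbb R^j$ at mutual distances at least $\sqrt{12\varepsilon}$. Then $\langle u_i,u_l\rangle\le1-6\varepsilon$ for $i\ne l$. The part of the unit sphere inside a ball of radius $\tau$ has area at most that of a sphere of radius $\tau$. By maximality, therefore,

$$N\ge(12\varepsilon)^{-(j-1)/2}.$$

Choose distinct numbers $t_1,\dots,t_N$ so small that, for every $k$-element set $I$, the coefficients defined by

$$\prod_{i\in I}(t-t_i)^2=t^{2k}-\sum_{h=0}^{2k-1}z_h^It^h$$

satisfy $|z_h^I|<1$. Write $x=(y,s,z_1,\dots,z_{2k-1})$ with $y\in\mathbb R^j$. For small $\eta>0$ put

$$L_i(x)=\langle u_i,y\rangle+s+\eta\sum_{h=1}^{2k-1}z_ht_i^h,\qquad\beta_i=1+\eta t_i^{2k},$$

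$$S^0=[-2,2]^n,\qquad S=\{x\in S^0:\ \pm L_i(x)\le\beta_i,\ i=1,\dots,N\}.$$

This system has two properties.

(A) For each $i$ there is a point with $L_i>(1+\varepsilon)\beta_i$ which satisfies all other constraints strictly. Take $(u_i/2,\ \frac12+2\varepsilon,\ 0)$. When $\eta=0$ this point has $L_i=1+2\varepsilon$ and $0\le L_l\le1-\varepsilon$ for $l\ne i$. The assertion follows for small $\eta$.

(B) For each $k$-element set $I$ there is a point of $S$ at which exactly the constraints $L_i\le\beta_i$, $i\in I$, are binding. Take $y=0$, $s=1+\eta z_0^I$ and $z_h=z_h^I$. At this point

$$\beta_l-L_l=\eta\prod_{i\in I}(t_l-t_i)^2 .$$

Any $k$ of the forms $L_i$ are independent, by Vandermonde's determinant. Hence (A) and (B) persist under small changes of the $\beta_i$. A linear dependence among constraints binding at one point imposes a nontrivial linear equation on the $\beta_i$. There are finitely many such equations, so the changes can be chosen to make $S$ simple.

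Let $f=-\gamma$. Since the constraints are linear, each step of Hoffman's method adds one of them. By (A) and symmetry, the method cannot stop until all have been added. It therefore ends with the polytope $S$ itself.

Each of the $\binom Nk$ faces given by (B) contains a vertex, and each vertex belongs to at most $\binom nk$ of them. Since $j-1\ge n/4$, we have $N/n\ge(c/\varepsilon)^{(j-1)/2}\ge1$. The number of vertices is thus at least

$$\binom Nk\Big/\binom nk\ge(N/n)^k\ge(c/\varepsilon)^{k(j-1)/2}.$$

Finally,

$$\frac{k(j-1)}2=\frac{(n-1)^2}{16}-\Big(k-\frac{n-1}4\Big)^2\ge\frac{(n-1)^2}{16}-\frac14.\qquad∎$$

This exponent exceeds $(n-1)/2$ for all $n\ge10$. Discarding vertices whose values exceed the best upper bound, as proposed in [13], does not help in this example. Every new vertex is generated from a vertex which is cut off, and such a vertex has $f<-1=\min_Sf$.

The order $n^2$ of the exponent is correct. By Lemma 1, exact cuts number at most $(18/\varepsilon)^n$, and each vertex is determined by $n$ constraints. Hence at most $(C/\varepsilon)^{n^2}$ vertices can occur when the method starts from a simplex or a box.

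## 5. Computational considerations

The polytopes of Section 2 are almost surely simple, so no special treatment of degeneracy is required. Store each vertex with its $n$ active indices and its $n$ neighbors. The vertices removed by a cut form a connected subgraph containing $y$, and they can be found by a search from $y$. Each edge leaving this subgraph yields one new vertex. Adjacencies are restored by matching sets of $n-1$ indices in a balanced search tree; compare [7].

If part (ii) of Step $k$ begins with a vertex maximizing $\gamma$, no replacement can occur and the test may be omitted. Keep the vertices in two priority queues, ordered by $f$ and by $\gamma$. In exact arithmetic, each vertex then costs one evaluation of $f$, one univariate search, and $\operatorname{poly}(n)\log(1/\varepsilon)$ further operations. Each cut also requires one gradient. For this choice Theorem 1 therefore bounds the total work. Beginning instead with $x^k$ directs the cuts toward the region where $f$ is small. The bound on the number of vertices is the same, but it does not cover the time spent inspecting stored vertices in (ii).

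Centrality enters the upper bounds only through (1) and Lemma 1. If merely $\operatorname{vol}(S\cap-S)\ge\alpha^{-n}\operatorname{vol}S$, Theorems 1, 3 and 4 hold with $C$ depending on $\alpha$ alone. The initial polytope enters only through $\rho$. The start-up term in Theorem 1 is absorbed by the first term as soon as $\rho\le\varepsilon^{-(n-1)}$.

Theorem 5 also applies to methods which resolve degeneracy lexicographically, provided that bases are counted, since these are the vertices of a nearby simple polytope. It does not apply to a method which uses highly degenerate polytopes and stores each vertex once. Whether such a method can replace $(Cn/\varepsilon)^{(n-1)/2}$ by $(C/\varepsilon)^{(n-1)/2}$ for every convex body is not settled here.
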